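\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\IT}{\mathbb T}
\newcommand{\IE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\ep}{\epsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\hZ}{\widehat Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Compressed Remote Sensing with an Uncalibrated Array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse Born scattering problem is studied for $n$ randomly placed antennas whose complex gains are all unknown. For a calibrated array the number of recoverable scatterers is known to grow like $n^2$, up to logarithms. It is proved that this quadratic law survives the loss of calibration.

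Almost every array determines all scenes of $cn^2$ scatterers, up to scale and translation, whatever the gains. A polynomial-time algorithm stably reconstructs $n^2$ scatterers, up to logarithms, if the brightest one stands out and returns roughly a fraction $1/n$ of the power.

For phase errors and scenes with random phases, stable reconstruction needs no such scatterer, although the estimator then involves an exhaustive search.
\end{abstract}
\maketitle

\section{Introduction}

An array of $n$ antennas, each transmitting in turn while all of them listen, records an $n\times n$ response matrix. Subspace methods locate fewer than $n$ scatterers from this matrix. Compressed sensing does much better. Fannjiang, Strohmer and Yan \cite{FSY} showed that, for random antenna locations and a random scene on a lattice of $m$ points, Basis Pursuit recovers on the order of $n^2/(\ln m)^2$ scatterers. H\"ugel, Rauhut and Strohmer \cite{HRS} obtained the same count for every fixed scene, with noise.

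These results assume that the phase and amplitude response of every antenna is known. The assumption is hardest to meet for the wide, irregular arrays that the theory recommends. An error of half a wavelength in the range of an antenna, in its cable, or in the path through the air above it reverses the sign of its signal. With arbitrary unknown gains the problem is no longer linear, and one has to determine the gains and the scene together. This is called self-calibration.

The gains add only $n$ unknowns to about $n^2/2$ data, so one may hope that they cost almost nothing. Radio astronomers have long acted on this hope, by means of closure quantities \cite{Jen} and alternating corrections of gains and image \cite{CW}. Regular arrays can also be calibrated from their repeated baselines \cite{Wie,HYN}, but a random array has none.

The available theory falls well short of the parameter count. The convex method of Ling and Strohmer \cite{LS} uses a number of data proportional to the \emph{product} of the sparsity and the number of calibration parameters. Such a bound would allow about $n$ scatterers here. Work on calibration from several snapshots \cite{BPGD,LLB1,LLB2} also concerns fewer sources than sensors. Bounds proportional to the \emph{sum} are known for generic bilinear measurements \cite{KK}, and for Gaussian measurements of a vector with a dominant entry \cite{LWB}. There every datum is drawn independently, whereas the $n^2$ entries of a response matrix come from only $n$ random points. We know of no earlier guarantee for an uncalibrated random array with more than $O(n)$ scatterers.

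In Section \ref{sec:main} we set up the problem and describe the results. Section \ref{sec:unique} proves uniqueness at quadratic sparsity. Section \ref{sec:alg} gives the polynomial-time algorithm, and Section \ref{sec:blind} treats scenes without a bright scatterer. A sampling estimate is proved in the Appendix.

\section{Problem formulation and main results}\label{sec:main}

We keep the geometry of \cite{FSY}. The scatterers occupy some of the points $\ell j$, $j\in\cM=\{0,\dots,\sqrt m-1\}^2$, of a plane at distance $z_0$ from the array. Antenna $p$ has transverse coordinates $\xi_p\in[0,A]^2$. At wavelength $\lambda$ the paraxial Green function is a constant times $\exp(i\pi|\ell j-\xi_p|^2/(\lambda z_0))$. In the Born approximation each scatterer contributes its amplitude times a product of two Green functions. Expand the squares, and absorb the known factors depending on $j$ alone into the amplitudes and those depending on $p$ alone into the gains. With $e(t)=e^{2\pi it}$ the data become
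\begin{equation}\label{model}
Y_{pq}=g_pg_q\big(\hX(a_p+a_q)+E_{pq}\big),\qquad
\hX(\theta)=\sum_jX_j\,e(-j\cdot\theta),\qquad a_p=\frac{\ell\xi_p}{\lambda z_0}.
\end{equation}
The positions $a_p$ are known. The gains $g_p\in\IC\setminus\{0\}$ and the scene $X\neq0$ are unknown, and $X$ has at most $s$ nonzero entries. The noise variables $E_{pq}=E_{qp}$, $p\le q$, are i.i.d., rotation invariant, independent of the positions, and bounded by $\nu\ge0$.

In the \emph{sensor ensemble} the $\xi_p$ are independent and uniform on $[0,A]^2$, and $\ell A/(\lambda z_0)$ is a positive integer. Then the $a_p$ are independent and uniform on $\IT^2=\IR^2/\IZ^2$. Of the \emph{target ensemble} of \cite{FSY} we shall need only that the nonzero entries of $X$ have independent uniform phases.

A rescaling of $X$ can be absorbed by the gains. So can a translation by $t$, through the factors $e(t\cdot a_p)$. We therefore measure the error of an estimate $Z$ by
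\[
\dist(Z,X)=\inf_{c\in\IC,\ t\in\IZ^2}\|cZ(\cdot-t)-X\|_2\ \le\ \|X\|_2 .
\]
In Sections \ref{sec:alg} and \ref{sec:blind} we assume $n\le m$, fix an accuracy $0<\ep\le1/2$, and put
\[
L=\ln(m/\ep).
\]
In estimates, $C$ and $c$ denote positive absolute constants. The results can be summarized as follows (see Theorems \ref{thm:unique}, \ref{thm:alg}, \ref{thm:blind} and Corollary \ref{cor} for the precise statements).

\medskip\noindent{\bf Result A.} \emph{For almost every array, the noiseless data determine {\bf all} scenes of sparsity up to $cn^2$, for {\bf all} gains, up to scale and translation.}

\medskip
There is no logarithm and no dependence on $m$. The order $n^2$ is optimal even when the gains are known.

\medskip\noindent{\bf Result B.} \emph{Let the gains have arbitrary phases and comparable moduli. Suppose that the brightest scatterer exceeds the next by a fixed ratio and accounts for a fraction $CL^2/n$ of $\|X\|_2^2$. For the sensor ensemble, any such scene of sparsity up to $cn^2/L^4$ is reconstructed in polynomial time with root-mean-square error $\ep\|X\|_2+\nu$. Here $C$ and $c$ depend on the ratio.}

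\medskip
The location and strength of this guide scatterer are not known in advance. Its echo may be weaker than the combined echo of the others by a factor of almost $\sqrt n$.

\medskip\noindent{\bf Result C.} \emph{Let the gains be arbitrary phases. For the product of the sensor and target ensembles, scenes of sparsity up to $n^2/L^{C}$ can be reconstructed stably without a guide scatterer.}

\medskip
Some assumption on the scene is needed for stability. Proposition \ref{prop} exhibits two scenes of about $n^{4/3}$ scatterers which are distinguished in the sense of Result A, but only at superpolynomial precision.

Two standard arguments fail once $s\gg n$. A dimension count fails because the array has only $2n$ parameters. A union bound over the supports fails because the array contains too little randomness. We prove Result A by deforming the array into a highly redundant complex one. For Results B and C we use the antennas a few groups at a time, so that the current calibration error is a fixed random function sampled at new points.

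\section{Uniqueness}\label{sec:unique}

This section needs neither the lattice nor the aperture condition. The transmit and receive gains may differ.

\begin{theorem}\label{thm:unique}
Let $\Lambda\subset\IR^2$ be countable and let $(a_1,\dots,a_n)$ have a density. Let
\[
M=\lfloor (n-1)/36\rfloor,\qquad 1\le s\le M^2/1000 .
\]
With probability one the following holds. If $X,X'\neq0$ are supported on at most $s$ points of $\Lambda$ each, and
\begin{equation}\label{same}
\widehat{X'}(a_p+a_q)=g_pg'_q\,\hX(a_p+a_q)\quad\text{for all }p,q
\end{equation}
with some $g,g'\in\IC^n$, then $X'$ is a multiple of a translate of $X$.
\end{theorem}

\begin{proof}
We use two lemmas. The first concerns the set
\[
\cK=\{iv:\ i\in\IZ,\ |i|\le 6M,\ v\in\{1,M,M+1\}\},\qquad |\cK|\le n,
\]
a redundant relative of the coprime arrays of \cite{VP}.

\begin{lemma}\label{lem:red}
Let $r$ take values in an abelian group and be defined at all but $2s$ integers. Suppose that
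\[
r(k+l)+r(k'+l')=r(k+l')+r(k'+l)\qquad(k,k',l,l'\in\cK)
\]
whenever the four terms are defined. Then there are group elements $\alpha,\beta$ and an interval of $M^2$ integers on which, with at most $112s$ exceptions, $r(k)$ is defined and equals $\alpha+k\beta$.
\end{lemma}

By an \emph{$s$-term sum} we mean a nonzero function $\sum_{i\le s}c_ie^{w_it}$ of $t\in\IR$, with $c_i\in\IC$ and $w_i\in\IR$. Rolle's theorem, applied to its real or imaginary part, shows that it has fewer than $s$ real zeros. If the $c_i$ are replaced by polynomials of degree at most one, there are fewer than $2s$.

\begin{lemma}\label{lem:zero}
Let $f,\tilde f$ be $s$-term sums and $c,\mu\in\IC\setminus\{0\}$. If $\tilde f(k)=c\mu^kf(k)\neq0$ at all but $112s$ of $M^2$ consecutive integers, then $\mu>0$ and $\tilde f(t)=c\mu^tf(t)$ for all $t$.
\end{lemma}

There are countably many pairs of supports, so fix sets $S,S'$ of size at most $s$. They generate a group $\Gamma\cong\IZ^d$. For $z=(z_1,\dots,z_n)$ with $z_p\in\mathrm{Hom}(\Gamma,\IC^*)\cong(\IC^*)^d$, put
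\[
R_{pq}=\sum_{j\in S}X_jz_p(j)z_q(j),\qquad R'_{pq}=\sum_{j\in S'}X'_jz_p(j)z_q(j).
\]
A physical array corresponds to $z_p(j)=e(-j\cdot a_p)$. Eliminating the gains from \eqref{same} gives the closure relations
\begin{equation}\label{closure}
R'_{pq}R'_{p'q'}R_{pq'}R_{p'q}=R'_{pq'}R'_{p'q}R_{pq}R_{p'q'} .
\end{equation}
They are unaffected by rescaling or translating $X'$.

Call $z$ \emph{bad} if \eqref{closure} has a solution $X,X'\ne0$ in which $X'$ is not a multiple of a translate of $X$. By Chevalley's theorem on projections, the bad set is constructible. We show that it misses a Euclidean neighborhood of one point. A Zariski dense constructible set is dense in the Euclidean topology, so the bad set must then lie in the zero set of a nonzero Laurent polynomial. On physical arrays that polynomial is a nonzero trigonometric sum in $(a_1,\dots,a_n)$, and it vanishes with probability zero.

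Choose an injective homomorphism $w:\Gamma\to\IR$. List $\cK$ as $k_1,\dots,k_n$, with repetitions if necessary, and set $z_p^0(j)=e^{k_pw(j)}$. At $z^0$ we have $R_{pq}=f(k_p+k_q)$ and $R'_{pq}=\tilde f(k_p+k_q)$, where
\[
f(t)=\sum X_je^{w(j)t},\qquad \tilde f(t)=\sum X'_je^{w(j)t}.
\]
If \eqref{closure} holds, Lemma \ref{lem:red} applies to $r=\tilde f/f$ in the group $\IC^*$. Lemma \ref{lem:zero} then gives $\tilde f=c\mu^tf$. Since $w$ is additive and injective, $X'$ is a multiple of a translate of $X$. Thus $z^0$ is not bad.

Suppose that bad points $z^{(i)}$ converge to $z^0$, with unit solutions $X^{(i)},X'^{(i)}$. Pass to a subsequence along which these converge. The limits satisfy \eqref{closure} at $z^0$. After one fixed translation and rescaling of the $X'^{(i)}$, both sequences therefore have the same limit $X$. For large $i$ we can write
\[
X'^{(i)}=c_i\big(X^{(i)}+\delta_iV^{(i)}\big),\qquad V^{(i)}\perp X^{(i)},\quad\|V^{(i)}\|_2=1,\quad 0<\delta_i\to0 .
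\]
Along a further subsequence $V^{(i)}\to V$, a unit vector orthogonal to $X$. Both $V$ and $X$ are supported in one set of at most $2s$ points.

Relation \eqref{closure} is an identity when $X'=X$. Substitute, divide by $c_i^2\delta_i$ and pass to the limit. With $y(t)=\sum V_je^{w(j)t}$, the result says that $r=y/f$ satisfies the hypothesis of Lemma \ref{lem:red} in the additive group $\IC$. Hence $y(t)-(\alpha+t\beta)f(t)$ has at least $M^2-112s>4s$ real zeros, and it vanishes identically. This forces $\beta=0$ and $V=\alpha X$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:red}: redundancy}
\begin{proof}
The argument is modeled on linearity testing \cite{BLR}. Let $v$ be one of $1,M,M+1$ and let $v',v''$ be the other two. Fix $d=iv$ with $0\le i<M$, and consider $r(k+d)-r(k)$ on the square grid
\[
k=jv'+j'v'',\qquad |j|,|j'|\le3M .
\]
Since $v''=\pm v\pm v'$, we have $k=\pm j'v+(j\pm j')v'$. Both summands belong to $\cK$, and so does $\pm j'v+d$. By hypothesis the difference is therefore constant along each row of the grid, where it is defined. The same holds for columns.

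The numbers $v',v''$ are coprime and one of them is at least $M$, so each integer occupies at most $7$ cells. Hence the difference is undefined in at most $28s$ cells. Any two rows that are more than half defined share a defined column, so all such rows carry the same constant. The difference thus equals this constant outside at most $56s$ cells. The grid contains every integer in $[0,3M^2)$, because
\[
i+jM=(i-j)+j(M+1)=(j-i)M+i(M+1).
\]

Write any $d\in[0,M^2)$ as $i+jM$ with $0\le i,j<M$, and combine two steps. We obtain a constant $\beta(d)$ such that $r(k+d)-r(k)=\beta(d)$ for all but $112s$ integers $k\in[0,2M^2)$. Since $M^2>336s$, some $k\in[0,M^2)$ is not exceptional for $d$ or $d+1$, with $k+d$ not exceptional for $1$. Hence $\beta(d+1)=\beta(d)+\beta(1)$, and $\beta(d)=d\beta(1)$. By averaging, some $k_0\in[0,M^2)$ is exceptional for at most $112s$ values of $d$. The interval $[k_0,k_0+M^2)$ has the required property.
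\end{proof}

\subsection{Proof of Lemma \ref{lem:zero}: counting zeros}
\begin{proof}
We follow Voorhoeve's method of counting zeros through the variation of the argument \cite{Voo}. An $s$-term sum $f$ can be written as a real analytic function times $e^{i\psi(t)}$, with $\psi$ real analytic. For any real analytic $\chi$ on a compact interval,
\begin{equation}\label{crofton}
\int_0^\pi\#\{t:\cos(\phi+\chi(t))=0\}\,d\phi=\int|\chi'(t)|\,dt .
\end{equation}
For all but at most one $\phi\in[0,\pi)$, the function $\re(e^{i\phi}f)$ has fewer than $s$ zeros. So $\psi$ has total variation at most $\pi s$.

Write $\mu=|\mu|e^{i\alpha}$ with $|\alpha|\le\pi$, and absorb $c|\mu|^t$ into $f$. At least $M^2-1-226s\ge700s$ intervals $[k,k+1]$ have no exceptional endpoint and contain no zero of $f\tilde f$. Across each of them the argument of $\tilde f/f$ changes by $\alpha$ modulo $2\pi$. Hence $700s|\alpha|\le2\pi s$.

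Suppose $\alpha\ne0$. Apply $\prod_i(d/dt-\tilde w_i)$, where the $\tilde w_i$ are the exponents of $\tilde f$, to the function $e^{i\alpha t}f-\tilde f$. The result is $e^{i\alpha t}f_1$ for an $s$-term sum $f_1$. By Rolle's theorem, $\re(e^{i\phi+i\alpha t}f_1)$ has at least $M^2-113s$ zeros in our interval, for every $\phi$. By \eqref{crofton} the average number of zeros is at most
\[
s+(|\alpha|M^2+\pi s)/\pi\le 2s+M^2/350,
\]
which is smaller. Therefore $\alpha=0$. Now $f-\tilde f$ has at most $2s$ terms and more than $2s$ zeros, so it vanishes.
\end{proof}

\section{Self-calibration in polynomial time}\label{sec:alg}

It costs nothing to allow a prior model of the scene in place of a single bright point.

\begin{definition}
Let $W\ne0$ be a bounded function on $\IT^2$, and write $F=W\hX=\sum_jF_j\,e(-j\cdot\theta)$. We call $W$ a \emph{$(\gamma,\kappa)$-guide} for $X$, where $0<\gamma\le1$, if for some $j_0$ with $|j_0|_\infty\le\sqrt m$
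\[
|F_j|\le(1-\gamma)|F_{j_0}|\quad(j\ne j_0),\qquad \|W\|_\infty^2\|X\|_2^2\le\kappa|F_{j_0}|^2 .
\]
\end{definition}

The main case is $W=1$. Then $1-\gamma$ is the ratio of the two largest amplitudes, and $1/\kappa$ is the fraction of the power due to the brightest scatterer.

\begin{theorem}\label{thm:alg}
Let $X$ be $s$-sparse, let $W$ be a $(\gamma,\kappa)$-guide for $X$, and let $\nu\le\|X\|_2$. Let the moduli $|g_p|$ be fixed, with $\max|g_p|\le2\min|g_p|$. Draw the array from the sensor ensemble, with
\begin{equation}\label{count}
n\ge C\gamma^{-5}L^2\big(\sqrt s+\kappa\big).
\end{equation}
Given $s,\gamma,\kappa,\ep$ and the values and Fourier coefficients of $W$, the algorithm below uses polynomially many arithmetic operations. Its output $Z$ does not depend on the phases of the gains, and
\[
\big(\IE\dist(Z,X)^2\big)^{1/2}\le\ep\|X\|_2+\nu .
\]
\end{theorem}

\begin{remark}
If the $i$-th largest amplitude is $i^{-1/4}$, then $W=1$ is a guide with $\gamma=1-2^{-1/4}$ and $\kappa=2\sqrt s$. So $CL^2\sqrt s$ antennas suffice for this slowly decaying scene, for any locations and phases.
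\end{remark}

The algorithm starts with iterated time reversal \cite{PF}. It continues with damped gain corrections, as in \cite{SW}, and hard thresholding \cite{BD}. Each step uses new samples, a device we take from \cite{NJS}. Set
\[
N=\lceil C_0\gamma^{-4}(\sqrt s+\kappa)\rceil,\qquad K=\lceil C_0L\rceil,\qquad T=\lceil2\gamma^{-1}\ln N\rceil,
\]
with $C_0$ large. Scale $W$ so that $\|W\|_\infty=1$, and write $W_{pq}=W(a_p+a_q)$. A \emph{group} consists of $N$ antennas and a \emph{block} of two groups. An antenna is \emph{fresh} until a step selects it, and only fresh antennas are selected. They are selected in order of their indices.

The \emph{median} of $K$ complex numbers is the first one among them that is the center of a smallest disc containing more than half of them. It commutes with multiplication by nonzero constants. If $K$ independent estimates each lie within $r$ of a point with probability at least $3/4$, then their median lies within $3r$ of that point, except with probability $e^{-K/8}$. This follows from Hoeffding's inequality and goes back to \cite{NY}.

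\medskip\noindent\emph{Start.} Select a reference antenna $*$ and $K$ chains. A chain consists of a single antenna $G_0$ and groups $G_1,\dots,G_T$. Along each chain compute
\begin{equation}\label{tr}
\varphi^0=1,\qquad\varphi_p^{\tau+1}=\sum_{q\in G_\tau}W_{pq}Y_{pq}\overline{\varphi_q^\tau}\qquad(0\le\tau\le T).
\end{equation}
Let $\tilde g_p$ be the median of $\varphi^{T+1}_p/\varphi^{T+1}_*$ over the chains. Select $K$ blocks, and let $\mu$ be the median of the block averages of $W_{pq}Y_{pq}/(\tilde g_p\tilde g_q)$. In a block average, $p$ runs over one group and $q$ over the other. Put $u^0_p=1/(\tilde g_p\sqrt\mu)$, $b_p=1$ and $Z=0$. A quotient with zero denominator is read as $0$.

\medskip
Then perform $\lceil C_0L/\gamma\rceil$ rounds. Each round consists of the following two steps, both computed from the current residuals
\[
R_{pq}=u_pu_qY_{pq}-\hZ(a_p+a_q),\qquad u_p=u_p^0b_p .
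\]

\noindent\emph{Gain step.} Select a group $G$. For each fresh $p$ compute
\[
r_p=\avg_{q\in G}W_{pq}R_{pq}+\int W\hZ-1,
\]
and replace $b_p$ by the point of the disc $\{|b-1|\le\gamma/16\}$ nearest to $b_p(1-r_p/2)$.

\medskip\noindent\emph{Image step.} Select $K$ blocks. For $j\in\cJ=\{j\in\IZ^2:|j|_\infty\le2\sqrt m\}$, let $U_j$ be the median of the block averages of $R_{pq}\,e(j\cdot(a_p+a_q))$. Replace $Z$ by the vector formed from the $s$ largest entries of $Z+U$.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Translate and rescale $X$, absorbing the change into the gains and rescaling $\nu$, so that $j_0=0$ and $F_0=1$. Then $X$ is supported in $\cJ$ and $1\le\|X\|_2^2\le\kappa$. Rotation invariance preserves the assumptions on the noise.

By the \emph{past} we mean the positions of the selected antennas and the noise among them. Whatever has been computed for a fresh antenna involves only the past, its own gain and position, and its noise entries with selected antennas. Once its gain is divided out, we call these quantities its \emph{record}. Given the past, the fresh antennas have i.i.d.\ records with uniform positions, and the noise between two of them is independent of the records. Three estimates remain to be proved.

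\begin{lemma}\label{lem:start}
There are variables $h_p^0$, determined by the records and the past, with $|h^0_p-1|\le\gamma/32$ and the following property. Except with probability $(n+1)e^{-K/8}$, we have $g_pu_p^0=\pm h_p^0$ for all fresh $p$, with a common sign.
\end{lemma}

We analyze the rounds with $h_p=h^0_pb_p$ in place of $g_pu_p$, so that
\begin{equation}\label{res}
R_{pq}=h_ph_q\big(\hX(a_p+a_q)+E_{pq}\big)-\hZ(a_p+a_q).
\end{equation}
This agrees with the algorithm outside the exceptional event, and $|h_p-1|\le\gamma/8$ always. For distinct fresh $p,q$ define, conditionally on the past,
\[
\Delta^2=\IE|h_p-1|^2,\qquad\sigma^2=\IE|(h_ph_q-1)\hX(a_p+a_q)|^2,\qquad B^2=\IE|R_{pq}|^2 .
\]
The average of $|\hX(a_p+a_q)|^2$ over either position is $\|X\|_2^2$. Hence
\begin{equation}\label{B}
\sigma\le3\Delta\|X\|_2,\qquad B\le\|X-Z\|_2+3\Delta\|X\|_2+2\nu .
\end{equation}

\begin{lemma}\label{lem:gain}
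Conditionally on the past, the value $\Delta'$ after a gain step satisfies
\[
(\IE\Delta'^2)^{1/2}\le(1-\gamma/4)\Delta+B/\sqrt N .
\]
\end{lemma}

\begin{lemma}\label{lem:image}
Suppose that \eqref{res} holds with i.i.d.\ records and bounded $h_p$. Except with probability $|\cJ|e^{-K/8}$, the result $Z'$ of an image step satisfies
\[
\|X-Z'\|_2\le2\sigma+C\big(N^{-1/2}+\sqrt s/N\big)B .
\]
\end{lemma}

In the analysis we set $Z'=X$ whenever this last inequality fails. For large $C_0$, the process so modified differs from the algorithm with probability at most $\ep^2/4$.

Let $\Delta_t$ and $I_t$ be the root mean squares of $\Delta$ and $\|X-Z\|_2/\|X\|_2$ after $t$ rounds. Put $\nu_0=\nu/\|X\|_2$ and $\eta=\sqrt{\kappa/N}+\sqrt s/N$. The lemmas, \eqref{B} and Minkowski's inequality give, for an absolute constant $C_1\ge1$,
\begin{align*}
\Delta_{t+1}&\le(1-\gamma/4)\Delta_t+\eta(I_t+3\Delta_t+2\nu_0),\\
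I_{t+1}&\le C_1\Delta_t+C_1\eta(I_t+3\Delta_t+2\nu_0).
\end{align*}
For large $C_0$ we have $\eta\le\gamma^2/(512C_1)$. Then $\Phi_t=\Delta_t+\gamma I_t/(16C_1)$ satisfies $\Phi_0\le\gamma$ and
\[
\Phi_{t+1}\le(1-3\gamma/16)\Delta_t+2\eta(I_t+3\Delta_t+2\nu_0)\le(1-\gamma/8)\Phi_t+4\eta\nu_0 .
\]
Consequently $I_t\le16C_1(1-\gamma/8)^t+\nu_0$, which is at most $\ep/2+\nu_0$ after the last round. The exceptional event adds at most $\ep\|X\|_2/2$ to the root-mean-square error. The algorithm selects $O(\gamma^{-1}L^2N)$ antennas, as \eqref{count} permits. The phases of the gains cancel in every product $u_pu_qY_{pq}$, as the next proof shows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:start}: time reversal}
\begin{proof}
Put $H_{pq}=F(a_p+a_q)+W_{pq}E_{pq}$. Given either position, $H_{pq}$ has mean $1$ and second moment at most $2\kappa$. By \eqref{tr}, $\varphi_p^\tau=c_\tau g_p\psi_p^\tau$ for $\tau\ge1$, where $c_\tau\ne0$ does not depend on $p$. Here $\psi^1_p=H_{pq}$ with $q\in G_0$, and
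\[
\psi_p^{\tau+1}=\sum_{q\in G_\tau}w_qH_{pq}\overline{\psi_q^\tau},\qquad
w_q=\frac{|g_q|^2}{\sum_{q'\in G_\tau}|g_{q'}|^2},\qquad\sum_q w_q^2\le\frac4N .
\]
Let $\cF_\tau$ be generated by the positions in $G_0,\dots,G_{\tau-1}$ and the noise among them. Define
\[
v_j^\tau=\IE[\psi_p^\tau e(j\cdot a_p)\mid\cF_\tau],\qquad D_\tau=\IE|\psi_p^\tau-v_0^\tau|^2,\qquad V_\tau=\IE|v_0^\tau-1|^2 .
\]
We have $v_0^1=1$, $D_1\le2\kappa$ and $v_0^{\tau+1}=\sum w_q\overline{\psi_q^\tau}$. Thus $\IE v^\tau_0=1$ and
\[
V_{\tau+1}\le V_\tau+4D_\tau/N .
\]
Given $\cF_\tau$ and $a_p$, the summands of $\psi^{\tau+1}_p$ are independent, and the sum has mean $\sum_jF_j\overline{v_j^\tau}e(-j\cdot a_p)$. Its expected variance is at most $\beta\,\IE|\psi_q^\tau|^2$, where $\beta=8\kappa/N$. By Bessel's inequality and the gap,
\[
D_{\tau+1}\le\IE|\psi_p^{\tau+1}-\overline{v_0^\tau}|^2\le(1-\gamma)^2D_\tau+\beta(1+V_\tau+D_\tau).
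\]
For large $C_0$ we have $18\beta\le\gamma$ and $T\le N$. Induction then gives, for $\tau\le T+1$,
\[
D_\tau\le2\kappa(1-\gamma/2)^{\tau-1}+4\beta/\gamma,\qquad V_\tau\le18\beta/\gamma\le 1 .
\]
By the choice of $T$, it follows that $\IE|\psi_p^{T+1}-1|^2\le23\beta/\gamma$.

The same bound holds conditionally on $a_p$. Indeed, shift $a_p$ by $\theta$, the group $G_T$ by $-\theta$, the group $G_{T-1}$ by $\theta$, and so on down to $G_0$. This preserves the law of the chain and every $H_{pq}$ that occurs.

Put $\delta=\gamma/\sqrt{C_0}$. Given $a_p$ and $a_*$, the chains are independent, and each gives $\psi_p^{T+1}/\psi_*^{T+1}=1+O(\delta)$ with probability at least $3/4$. Hence $\tilde g_p=\vartheta_pg_p/g_*$, where $\vartheta_p$ does not involve the phases of the gains and $|\vartheta_p-1|\le C\delta$ except with probability $e^{-K/8}$. Replace $\vartheta_p$ by $1$ when this bound fails.

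Finally, $\mu=g_*^2\mu'$, where $\mu'$ is the median of the block averages of $H_{pq}/(\vartheta_p\vartheta_q)$. The bilinear form with kernel $F(a+a')$ has norm $1$ on $L^2$ and takes the value $1$ at the constant function $1$. So each block average has mean $1+O(\delta)$. Its variance is $O(\kappa/N)=O(\delta^2)$. Thus $\mu'=1+O(\delta)$ except with probability $e^{-K/8}$. Take $h_p^0=1/(\vartheta_p\sqrt{\mu'})$ on this event and $h_p^0=1$ otherwise, with $C_0$ large.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gain}: gain estimate}
\begin{proof}
Write $d=h_p-1$ and $Qd=\IE[F(a_p+a_q)(h_q-1)\mid a_p]$. Since $F_0=1$, we have $Qd=\IE d+Q'd$, where Bessel's inequality gives $\|Q'd\|_{L^2}\le(1-\gamma)\|d-\IE d\|_{L^2}$. In particular
\[
\|Qd\|_{L^2}\le\Delta,\qquad\|d-Qd\|_{L^2}\le(2-\gamma)\Delta .
\]
Given the record of $p$, the mean of $r_p$ is $\bar r=(1+d)(1+Qd)-1$. Moreover $\IE|r_p-\bar r|^2\le B^2/N$. Before the projection, the new error is
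\[
d-\tfrac12(1+d)r_p=\tfrac12(d-Qd)-\tfrac12\big(d^2+(2d+d^2)Qd\big)-\tfrac12(1+d)(r_p-\bar r).
\]
Since $|d|\le\gamma/8$, the three terms have $L^2$ norms at most $(1-\gamma/2)\Delta$, $\gamma\Delta/4$ and $B/\sqrt N$. The disc contains $1/h_p^0$, so projecting $b_p$ onto it does not increase $|h_p-1|=|h_p^0|\,|b_p-1/h_p^0|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:image}: image estimate}
\begin{proof}
Let $\bar U_j=\IE[R_{pq}e(j\cdot(a_p+a_q))]$. The functions $e(j\cdot(a_p+a_q))$ are orthonormal, so $\|\bar U-(X-Z)\|_2\le\sigma$. Set
\[
\alpha_j^2=\IE\big|\IE[R_{pq}e(j\cdot a_q)\mid\text{record of }p]\big|^2 .
\]
By Bessel's inequality, $\sum_j\alpha_j^2\le B^2$. Two terms of a block average are independent unless they share an antenna. The variance of the average is therefore at most $2\alpha_j^2/N+B^2/N^2$. By Chebyshev's inequality and the property of the median,
\begin{equation}\label{split}
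|U_j-\bar U_j|\le C\alpha_j/\sqrt N+CB/N\qquad(j\in\cJ)
\end{equation}
with the stated probability.

Let $\Omega$ be the union of the supports of $X$ and $Z'$. On $\Omega$, the vector $Z'$ is at least as close to $Z+U$ as $X$ is. Hence $\|X-Z'\|_2\le2\|(Z+U-X)|_\Omega\|_2$. Now use \eqref{split} and $|\Omega|\le2s$.
\end{proof}

\begin{remark}
Estimate \eqref{split} explains why the quadratic law survives. Miscalibration produces fluctuations of order $N^{-1/2}$, but they are square summable over the whole lattice. The part spread over all pixels is of order $N^{-1}$, like the coherence of the calibrated response matrix in \cite{FSY}.
\end{remark}

\section{Self-calibration without a guide}\label{sec:blind}

In this section the array is drawn from the sensor ensemble and the gains are pure phases. The phases may depend on the array and on the scene.

\subsection{Scenes with a diffuse echo}

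\begin{theorem}\label{thm:blind}
Let $X$ be $s$-sparse with $\|X\|_2=1$ and $\sup|\hX|^2\le P$. There are randomized estimators $Z$, using only the data and the parameters named below, with the following properties.

{\rm(i)} If $0<\delta\le1/2$, $\nu\le c\delta^2$ and $n\ge C\delta^{-9}L(\sqrt s+P)$, then $\dist(Z,X)\le\delta$ with probability at least $1-\ep^2/4$.

{\rm(ii)} Let $|\langle X,X(\cdot-t)\rangle|\le1-\gamma$ for all $t\ne0$. If $\nu\le c\gamma^2$ and $n\ge C\gamma^{-9}L^2(\sqrt s+P)$, then $(\IE\dist(Z,X)^2)^{1/2}\le\ep+\nu$.
\end{theorem}

\begin{proof}
We guess the phases on a small part of the array and test the resulting images on a larger part. This is a form of exhaustive sampling \cite{AKK}. The test relies on the following estimate, proved in the Appendix. Let $a_p,a'_q$, $1\le p,q\le N'$, be independent and uniform, and put
\[
\Psi(F)=\max_{|u_p|,|v_q|\le1}\Big|\avg_{p,q}u_pv_qF(a_p+a'_q)\Big| .
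\]

\begin{lemma}\label{lem:sample}
Let $0<\eta<1$ and $N'\ge C\eta^{-2}PL$. The event
\begin{equation}\label{good}
\sup_a\avg_q|\hX(a+a'_q)|^2\le2
\end{equation}
has probability at least $1-\ep^2/16$. For each $F$ with $|F|\le|\hX|^2$, the probability that \eqref{good} holds while
\begin{equation}\label{cut}
|F_0|-\eta\le\Psi(F)\le\max_j|F_j|+3\eta
\end{equation}
fails is at most $6e^{-\eta^2N'/16}$.
\end{lemma}

Let $\eta=c\delta^2\ge\nu$. Multiply row and column $p$ of the data by a uniform random phase, independently for each $p$. The gains are then i.i.d.\ uniform and independent of everything else.

Take $K=\lceil CL\rceil$ blocks with $N=\lceil\eta^{-2}\sqrt s\rceil$. For every assignment of $\lceil1/\eta\rceil$-th roots of unity $u_p$ to these $2KN$ antennas, perform one image step from $Z=0$, with $\cM$ in place of $\cJ$. For the assignment nearest to $(\bar g_p)$, the variables $h_p=g_pu_p$ are i.i.d.\ and $|h_p-1|\le\pi\eta$. By Lemma \ref{lem:image}, its image $Z^*$ satisfies $\|Z^*-X\|_2\le C_2\eta$, except with probability $\ep^2/16$. Discard all images of norm greater than $1+C_2\eta$. At most $(2/\eta)^{2KN}$ candidates remain.

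Write $[z]_r$ for the point of the disc $\{|\cdot|\le r\}$ nearest to $z$. Take two new sets of
\[
N'=\big\lceil C\eta^{-2}\big(KN\ln(2/\eta)+PL\big)\big\rceil\le C\delta^{-9}L(\sqrt s+P)
\]
antennas. Choose the candidate $Z$ with the largest score
\[
\max_{|u_p|,|v_q|\le1}\Big|\avg_{p,q}u_pv_qY_{pq}\overline{[\hZ(a_p+a'_q)]_{|Y_{pq}|}}\Big| .
\]
The gains are absorbed by $u$ and $v$. The noise changes each term by at most $\nu(2|\hX|+\nu)$. On the event \eqref{good}, the score is therefore within $4\nu$ of $\Psi(F^Z)$, where
\[
F^Z=\hX\,\overline{\zeta},\qquad\zeta=[\hZ]_{|\hX|}.
\]
By a union bound, \eqref{good} holds and \eqref{cut} holds for every candidate, except with probability $\ep^2/8$.

For $Z^*$ we have $\|\zeta-\hX\|_2\le C_2\eta$, so its score is at least $1-C\eta$. Hence the winner satisfies $|\langle\zeta,\widehat{X'}\rangle|\ge1-C\eta$ for some translate $X'$ of $X$. Multiply $X'$ by a phase to make this inner product positive. Since $\|\zeta\|_2\le1$, we get $\|\zeta-\widehat{X'}\|_2^2\le C\eta$ and $\|\zeta\|_2\ge1-C\eta$. Also
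\[
\|\hZ-\zeta\|_2^2\le\|\hZ\|_2^2-\|\zeta\|_2^2\le C\eta .
\]
Thus $\|Z-X'\|_2\le\delta$ if $c$ is small. This proves (i).

For (ii), apply this with $\delta=\gamma/8$ on half of the array, and set $W=\overline{[\hZ]_{\sqrt P}}$. Then $\overline W$ is within $\gamma/8$ of $\widehat{X'}$ in $L^2$. So the Fourier coefficients of $W\hX$ are within $\gamma/8$ of the correlations of $X$ with the translates of $X'$. One of them has modulus at least $1-\gamma/8$, and all others have modulus at most $1-7\gamma/8$. The index of the large one lies in $\cM-\cM$, because the supports of $Z$ and $X'$ meet. Therefore $W$ is a $(\gamma/2,2P)$-guide. Apply Theorem \ref{thm:alg}, with accuracy $\ep/2$, on the other half of the array.
\end{proof}

\begin{cor}\label{cor}
Let $X$ have any $s$-point support and any moduli with $\|X\|_2=1$, and let its phases be independent and uniform. If $\nu\le cL^{-4}$ and $n\ge CL^{21}\sqrt s$, then $X$ can be estimated with root-mean-square error $2\ep+\nu$. If moreover $\|X\|_\infty^2\le c/L$, it suffices that $\nu\le c$ and $n\ge CL^2(\sqrt s+L)$.
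\end{cor}

\begin{proof}
Hoeffding's inequality on a net of polynomial size gives $\sup|\hX|^2\le CL$. For fixed $t\ne0$ the pairs $\{j,j-t\}$ form a forest, so the products $X_j\overline{X_{j-t}}$ have independent uniform phases. Hence $|\langle X,X(\cdot-t)\rangle|\le C\sqrt L\|X\|_\infty$ for all $t\ne0$. Both bounds hold except with probability $\ep^2$. If $\|X\|_\infty^2\le c/L$, we may take $\gamma=1/2$.

Otherwise, telescope $|X_j|^2$ along the ray in direction $t$ from the largest entry. The Cauchy--Schwarz inequality gives
\[
\|X\|_\infty^2\le2\big\||X|-|X|(\cdot-t)\big\|_2\le2\big(2-2|\langle X,X(\cdot-t)\rangle|\big)^{1/2},
\]
so we may take $\gamma=c/L^2$. In both cases Theorem \ref{thm:blind}(ii) applies.
\end{proof}

\subsection{Scenes with a specular echo}

A smooth extended target sends its echo to very few pairs of antennas. The next example shows that the parameter $P$ cannot be dropped.

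\begin{proposition}\label{prop}
Let $\sqrt m\ge4n^{2/3}(\ln n)^2$. There are scenes $X,X'$ with $O(n^{4/3}(\ln n)^4)$ scatterers and $\dist(X',X)=\frac35\|X\|_2$ such that, with probability tending to one as $n\to\infty$, some phases $g_p$ give
\[
\max_{p,q}|g_pg_q\hX(a_p+a_q)-\widehat{X'}(a_p+a_q)|\le n^{-\ln n}\|X\|_2 .
\]
\end{proposition}

\begin{proof}
Let $k=\lceil n^{2/3}(\ln n)^2\rceil$, $b_j=4^{-k}\binom k{j_1}\binom k{j_2}$ and $t=(2k+1,0)$. Put
\[
X=b+2b(\cdot-t),\qquad X'=2b+b(\cdot-t).
\]
Both have squared norm $5\|b\|_2^2$, and their largest correlation over translates is $4\|b\|_2^2$. This gives the distance. Also $\|X\|_2\ge1/(k+1)$, and for $\theta\in[-\frac12,\frac12]^2$
\[
|\hX(\theta)|=|\widehat{X'}(\theta)|\le3e^{-\pi^2k|\theta|^2/2}.
\]

Join $p$ and $q$ if $a_p+a_q$ is within $r=n^{-2/3}/\ln n$ of $0$ in $\IT^2$. The expected numbers of loops, triangles and trees on four vertices are $O(nr^2)$, $O(n^3r^6)$ and $O(n^4r^6)$. All tend to zero, so with high probability the graph is a forest. Working outward from a root of each tree, choose phases that match the data exactly on every edge. At all other pairs both echoes are at most $3n^{-4\ln n}$.
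\end{proof}

\section{Conclusions}

We have shown that a random array need not be calibrated to image a number of scatterers quadratic in the number of antennas. Uniqueness holds for all scenes at the optimal order. Stability holds, at the cost of logarithms, for a scene with a faint guide scatterer and, under phase errors, for a scene with a diffuse echo. In the first case the reconstruction takes polynomial time.

The estimator of Theorem \ref{thm:blind} takes exponential time. We do not know whether $s\gg n$ scatterers of equal strength can be found efficiently. Theorems \ref{thm:alg} and \ref{thm:blind} concern each fixed scene, and they do not settle the question, raised in \cite{FSY,HRS}, of the restricted isometry property at quadratic sparsity. We have not optimized the constants or the powers of $L$. An analysis that reuses all antennas in every round should lower those powers and come closer to the iteration used in practice.

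\appendix
\section{Proof of Lemma \ref{lem:sample}}

The lemma is a version of the sampling theorem for the cut norm \cite{AVKK,RV}. The function $|\hX|^2$ has mean $1$, is bounded by $P$, and has Lipschitz constant $O(m^{3/2})$. Chernoff's bound on a net of $O(m^3)$ points gives the claim about \eqref{good}.

We use the following standard fact. Let $\mathcal G$ be a separable class of complex functions bounded by $2$, let $x_1,\dots,x_{N'}$ be i.i.d., and let $\varepsilon_i$ be independent signs. Except with probability $e^{-\eta^2N'/2}$,
\begin{equation}\label{emp}
\sup_{f\in\mathcal G}\avg_i|f(x_i)|\le\sup_{f\in\mathcal G}\IE|f(x_1)|+C\,\IE\sup_{f\in\mathcal G}\Big|\avg_i\varepsilon_if(x_i)\Big|+\eta .
\end{equation}
This combines the bounded differences inequality, symmetrization, and the vector contraction inequality \cite{Mau} for the modulus.

Fix the $a'_q$ so that \eqref{good} holds, and put $f_v(a)=\avg_qv_qF(a+a'_q)$. Then $|f_v|\le2$ and $\Psi(F)=\sup_v\avg_p|f_v(a_p)|$. Since $\|F\|_2^2\le P$,
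\[
\IE\sup_v\Big|\avg_p\varepsilon_pf_v(a_p)\Big|=\avg_q\IE\Big|\avg_p\varepsilon_pF(a_p+a'_q)\Big|\le\sqrt{P/N'} .
\]
By \eqref{emp}, $\Psi(F)\le\sup_v\|f_v\|_1+C\sqrt{P/N'}+\eta$.

Next regard the $a'_q$ as random, without conditioning. By duality,
\[
\sup_v\|f_v\|_1=\sup_{|h|\le1}\avg_q|f^h(a_q')|,\qquad f^h(a')=\int h(a)F(a+a')\,da .
\]
Here $|f^h|\le1$ and $\|f^h\|_1\le\|f^h\|_2\le\max_j|F_j|$. Moreover
\[
\IE\sup_h\Big|\avg_q\varepsilon_qf^h(a'_q)\Big|=\int\IE\Big|\avg_q\varepsilon_qF(a+a'_q)\Big|\,da\le\sqrt{P/N'} .
\]
A second application of \eqref{emp} gives the upper bound in \eqref{cut}.

For the lower bound take all $u_p=v_q=1$. Given the $a'_q$, the variables $f_v(a_p)$ are i.i.d., bounded by $2$, and have mean $F_0$. By Hoeffding's inequality their average is within $\eta$ of $F_0$, except with probability $4e^{-\eta^2N'/16}$. \qed

\begin{thebibliography}{99}
\bibitem{AVKK} N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, Random sampling and approximation of MAX-CSPs, \emph{J. Comput. System Sci.} 67 (2003).
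\bibitem{AKK} S. Arora, D. Karger and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, \emph{J. Comput. System Sci.} 58 (1999).
\bibitem{BPGD} \c{C}. Bilen, G. Puy, R. Gribonval and L. Daudet, Convex optimization approaches for blind sensor calibration using sparsity, arXiv:1308.5354.
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, \emph{J. Comput. System Sci.} 47 (1993).
\bibitem{BD} T. Blumensath and M. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 27 (2009).
\bibitem{CW} T. Cornwell and P. Wilkinson, A new method for making maps with unstable radio interferometers, \emph{Mon. Not. R. Astron. Soc.} 196 (1981).
\bibitem{FSY} A. Fannjiang, T. Strohmer and P. Yan, Compressed remote sensing of sparse objects, \emph{SIAM J. Imaging Sci.} 3 (2010); arXiv:0904.3994.
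\bibitem{HYN} K. Han, P. Yang and A. Nehorai, Calibrating nested sensor arrays with model errors, \emph{IEEE Trans. Antennas Propag.} 63 (2015).
\bibitem{HRS} M. H\"ugel, H. Rauhut and T. Strohmer, Remote sensing via $\ell_1$-minimization, \emph{Found. Comput. Math.} 14 (2014); arXiv:1205.1366.
\bibitem{Jen} R. Jennison, A phase sensitive interferometer technique for the measurement of the Fourier transforms of spatial brightness distributions of small angular extent, \emph{Mon. Not. R. Astron. Soc.} 118 (1958).
\bibitem{KK} M. Kech and F. Krahmer, Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017).
\bibitem{LWB} K. Lee, Y. Wu and Y. Bresler, Near-optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization, \emph{IEEE Trans. Inform. Theory} 64 (2018).
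\bibitem{LLB1} Y. Li, K. Lee and Y. Bresler, Optimal sample complexity for blind gain and phase calibration, arXiv:1512.07293.
\bibitem{LLB2} Y. Li, K. Lee and Y. Bresler, Blind gain and phase calibration via sparse spectral methods, arXiv:1712.00111.
\bibitem{LS} S. Ling and T. Strohmer, Self-calibration and biconvex compressive sensing, \emph{Inverse Problems} 31 (2015).
\bibitem{Mau} A. Maurer, A vector-contraction inequality for Rademacher complexities, in \emph{Algorithmic Learning Theory}, Springer, 2016.
\bibitem{NY} A. Nemirovsky and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NJS} P. Netrapalli, P. Jain and S. Sanghavi, Phase retrieval using alternating minimization, \emph{IEEE Trans. Signal Process.} 63 (2015).
\bibitem{PF} C. Prada and M. Fink, Eigenmodes of the time reversal operator: a solution to selective focusing in multiple-target media, \emph{Wave Motion} 20 (1994).
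\bibitem{RV} M. Rudelson and R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, \emph{J. ACM} 54 (2007).
\bibitem{SW} S. Salvini and S. Wijnholds, Fast gain calibration in radio astronomy using alternating direction implicit methods: analysis and applications, \emph{Astron. Astrophys.} 571 (2014).
\bibitem{VP} P. P. Vaidyanathan and P. Pal, Sparse sensing with co-prime samplers and arrays, \emph{IEEE Trans. Signal Process.} 59 (2011).
\bibitem{Voo} M. Voorhoeve, On the oscillation of exponential polynomials, \emph{Math. Z.} 151 (1976).
\bibitem{Wie} M. Wieringa, An investigation of the telescope based calibration methods `redundancy' and `self-cal', \emph{Exp. Astron.} 2 (1992).
\end{thebibliography}
\end{document}
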